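# Riding Ridges Without an Eigengap: Sharp Descent Guarantees for Following Eigenvectors of the Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Minima of a training loss can have equal value and very different behavior. Ridge Rider (RR) searches among them by following eigenvectors of the Hessian. Its main guarantee covers two steps of size $\gamma^2\Delta/(16\beta)$, where $\gamma$ is the correlation between gradient and eigenvector, $\Delta$ is the eigengap, and $\beta$ is the Lipschitz constant of the Hessian. This is vacuous at repeated eigenvalues, which symmetry forces at the points where RR starts.

We improve the guarantee in two ways. For RR itself, we prove descent over any number of steps and find the optimal threshold: $\gamma^2/16$ becomes $\gamma\sqrt{1-\gamma^2}$ for $\gamma\le 1/\sqrt2$, and $1/2$ for larger $\gamma$. We then remove the eigengap assumption. With a modified update, the direction remains an $\epsilon$-approximate eigenvector for all time, through any eigenvalue crossings, and the descent guarantee holds from every iterate with $\max\{\Delta,\epsilon\}$ in place of $\Delta$. This is optimal up to an absolute constant. A gap-free version needs only Hessian-vector products.

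## 1 Introduction

Gradient methods are good at lowering a non-convex loss, but offer little control over which minimum they reach. That choice affects generalization, robustness and the ability of agents to coordinate. Parker-Holder et al. [1] proposed Ridge Rider (RR) to make the choice explicit. Copies of a model leave a saddle along different eigenvectors of the Hessian, called *ridges*, and each copy follows its eigenvector as the Hessian changes.

Why should the loss keep falling along a path that is not steered by the gradient? Theorem 1 of [1] gives a first answer. If the ridge has correlation $\gamma$ with the gradient and eigengap $\Delta$, it asserts that two steps of size $\alpha$ satisfy

$$
L(\theta_2)\le L(\theta_0)-\gamma\alpha\|\nabla L(\theta_0)\|
\qquad\text{whenever}\qquad
\alpha\le\frac{\gamma^2\Delta}{16\beta}. \tag{1}
$$

To our knowledge this has not been improved. It treats only two steps, promises no decrease at a saddle, and is quadratic in $\gamma$. It also needs $\Delta>0$, whereas [1] shows that symmetric saddles have repeated eigenvalues.

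We address each of these limitations. Theorem 1 gives a multi-step guarantee for unmodified RR, saddles included. Theorems 2 and 3 remove the eigengap for a variant that turns toward each new eigenvector gradually. Theorems 4 and 5 show that the first threshold is exactly optimal and the second is optimal up to a constant.

Section 2 fixes notation, Section 3 presents the algorithms and guarantees, and Section 4 gives the lower bounds. Related work and all proofs are in the Appendix.

## 2 Background

Let $L\in C^2(\mathbb R^d)$, $d\ge2$, have Hessian $\mathcal H$. We assume throughout that, in operator norm,

$$
\|\mathcal H(\theta)-\mathcal H(\theta')\|\le\beta\|\theta-\theta'\|. \tag{2}
$$

The main text of [1] describes $\beta$ as a bound on $\|\mathcal H\|$, but its Definition 1 and its proof use (2).

Write $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues of $\mathcal H$. Fix an index $i$, let $e_i(\theta)$ be any unit eigenvector for $\lambda_i(\theta)$, and set

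$$
\Delta(\theta)=\min_{j\ne i}|\lambda_j(\theta)-\lambda_i(\theta)|\ge0.
$$

By Weyl's inequality, $\lambda_i$ is $\beta$-Lipschitz and $\Delta(\cdot)$ is $2\beta$-Lipschitz.

**Rides.** A *ride* is a sequence $\theta_{t+1}=\theta_t-\alpha v_t$ with $\alpha>0$ and $\|v_t\|=1$. We write $g_t=\nabla L(\theta_t)$ and $\mathcal H_t=\mathcal H(\theta_t)$. In *exact RR*, $v_0=e_i(\theta_0)$, and $v_{t+1}$ is a unit eigenvector of $\mathcal H_{t+1}$ with the largest inner product with $v_t$. A ride has *tolerance* $\epsilon$ if

$$
\|\mathcal H_tv_t-\lambda_i(\theta_t)v_t\|\le\epsilon\qquad\text{for all }t.
$$

**Curvature.** As printed, (1) lacks a hypothesis. The step must also be small compared with $|\lambda_i|/\beta$, as the last line of its proof implicitly assumes. Section 4 gives a counterexample without this condition, and our statements include it explicitly.

## 3 Method

We first analyze exact RR. We then modify the ridge update, in an exact form and in a form that uses only Hessian-vector products.

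**Exact RR:** Define

$$
\rho(\gamma)=\begin{cases}\gamma\sqrt{1-\gamma^2},&0<\gamma\le1/\sqrt2,\\[2pt] 1/2,&1/\sqrt2\le\gamma\le1.\end{cases}
$$

**Theorem 1.** *Let $\lambda_i(\theta_0)=-\mu<0$, $\Delta=\Delta(\theta_0)$, and $\langle g_0,v_0\rangle\ge\gamma\|g_0\|$ with $\gamma\in(0,1]$. Suppose $T\ge2$ and*

$$
(T-1)\alpha<\frac{\min\{\rho(\gamma)\Delta,\ \mu\}}{\beta}. \tag{3}
$$

*Then each of the first $T$ steps of exact RR follows the $i$-th eigenvector, has a negative eigenvalue, and strictly lowers the loss. Moreover,*

$$
L(\theta_T)\le L(\theta_0)-\frac{\gamma T\alpha}{2}\|g_0\|-\frac{\mu(T\alpha)^2}{14}.
$$

*If two rides from $\theta_0$ with different indices satisfy these hypotheses for the same $\alpha$ and $T$, their endpoints are at least $T\alpha/\sqrt2$ apart.*

For $T=2$ this gives the conclusion of (1), with an additional decrease. The eigengap restriction on $\alpha$ is relaxed by a factor of at least $8/\gamma$. At a saddle we may take $\gamma=1$, so RR descends for a distance $\min\{\Delta/2,\mu\}/\beta$, however small the steps. The proof is in Appendix C.2.

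**Steered RR:** When the gap is small, an exact eigenvector can turn through almost a right angle in one step. Algorithm 1 spreads each turn over a block of $m$ steps. For now, Refresh returns the exact eigenpair $(e_i(a_j),\lambda_i(a_j))$, with an arbitrary choice of eigenvector if the eigenvalue is repeated. We start from $(u_0,\nu_0)=(e_i(\theta_0),\lambda_i(\theta_0))$.

> **Algorithm 1: Steered RR**
>
> **Input:** $\theta_0$, a pair $(u_0,\nu_0)$, step size $\alpha$, block length $m\ge1$.
>
> Set $a_0=\theta_0$, $v_0=u_0$ and $\theta_1=\theta_0-\alpha v_0$. For blocks $j=1,2,\dots$:
>
> 1. Set $a_j=\theta_{(j-1)m+1}$.
> 2. Compute $(u_j,\nu_j)=\mathrm{Refresh}(a_j,u_{j-1},\nu_{j-1})$, and choose the sign of $u_j$ so that $\langle u_j,u_{j-1}\rangle\ge0$.
> 3. For $k=1,\dots,m$ and $t=(j-1)m+k$, let $v_t$ be the point a fraction $k/m$ along the shorter great-circle arc from $u_{j-1}$ to $u_j$. Set $\theta_{t+1}=\theta_t-\alpha v_t$.

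Like exact RR, this update does not read the gradient. For $m=1$ it coincides with exact RR as long as $\beta\alpha<\Delta(\theta_t)/2$.

**Theorem 2.** *Put $\epsilon=5\beta m\alpha$, $\mu_t=-\lambda_i(\theta_t)$ and $D_t=\max\{\epsilon,\Delta(\theta_t)\}$. With no assumption on eigengaps, Steered RR has the following properties.*

*(a) At all times,*

$$
\|\mathcal H_tv_t+\mu_tv_t\|\le\epsilon
\qquad\text{and}\qquad
\angle(v_{t-1},v_t)\le\frac{9\beta\alpha}{D_t}.
$$

*(b) Let $s\ge0$ be any time at which $\mu_s\ge9\epsilon$ and $\langle g_s,v_s\rangle\ge\gamma\|g_s\|$, with $\gamma\in[0,1]$. Suppose $T\ge2$ and*

$$
(T-1)\alpha\le\frac{\min\{\gamma D_s/9,\ \mu_s/4\}}{\beta}. \tag{4}
$$

*Then each of the next $T$ steps strictly lowers the loss, and*

$$
L(\theta_{s+T})\le L(\theta_s)-\frac{\gamma T\alpha}{2}\|g_s\|-\frac{\mu_s(T\alpha)^2}{16}.
$$

*(c) If also $\|g_s\|\le\mu_sD_s/(72\beta)$, then (b) holds with $D_s/9$ in place of $\gamma D_s/9$ in (4).*

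Thus a tolerance chosen by the user takes over the role of the eigengap. Near a saddle, part (c) removes the correlation assumption too, since one of the two signs of a ridge always satisfies it with $\gamma=0$.

Keeping $v_t=v_0$ would also descend for a short distance without a gap, but the residual could grow linearly with the distance traveled. In Theorem 2 it never exceeds $\epsilon$, and the guarantee is available at every iterate. The proof is in Appendix C.3.

**Approximate Steered RR:** Large models permit Hessian-vector products but not eigendecompositions. Appendix B describes a deterministic Refresh for this setting.

**Theorem 3.** *Let $\epsilon=5\beta m\alpha$. Suppose $\|\mathcal H(\theta)\|\le M$ for all $\theta$, and let $u_0$ be a unit vector with $\|\mathcal H_0u_0-\nu_0u_0\|\le\epsilon/5$. Run Algorithm 1 with the Refresh of Appendix B, which uses $\lceil40M/\epsilon\rceil$ Hessian-vector products per block. Then $|\nu_j-\nu_{j-1}|\le\epsilon$ for all $j\ge 1$. Conclusions (a)–(c) of Theorem 2 hold with $D_t=\epsilon$, $\mu_0=-\nu_0$, and $\mu_t=-\nu_{j-1}$ for $t$ in block $j$.*

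The number of products depends on neither the dimension nor the gaps, and $\nu_0$ may lie anywhere in the spectrum. This version tracks a slowly moving approximate eigenvalue, whose index may change. The proof is in Appendix C.4.

## 4 Lower Bounds

We now test the hypotheses against explicit losses. The proofs of Theorems 4 and 5 are in Appendix C.5.

**The curvature condition.** Take

$$
L(x,y)=-\tfrac\mu2x^2+\tfrac\beta6x^3-\tfrac{\mu+\Delta}2y^2,\qquad \theta_0=0,\qquad v_0=(-1,0).
$$

Exact RR moves along the $x$-axis, and its eigenvalue reaches zero at distance $\mu/\beta$. So the term $\mu$ in (3) cannot be increased.

Also, $L(\theta_2)>L(\theta_0)$ when $\alpha>3\mu/(2\beta)$, a step size that (1) permits for large $\Delta$. Subtracting a small positive multiple of $x$ gives the same failure with a nonzero gradient parallel to $v_0$.

**The threshold for exact RR.** The function $\rho$ cannot be increased at any $\gamma\in(0,1)$.

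**Theorem 4.** *Let $\beta,\mu,\Delta>0$, $\gamma\in(0,1)$ and $\alpha>\rho(\gamma)\Delta/\beta$. In some dimension there is a $C^\infty$ loss satisfying (2), with $\lambda_1(\theta_0)=-\mu$, $\Delta(\theta_0)=\Delta$ and $\langle g_0,v_0\rangle=\gamma\|g_0\|>0$, on which the second step of exact RR raises the loss and the conclusion of (1) fails.*

In particular, no positive step size works for exact RR independently of the gap. The update has to be changed to obtain Theorem 2.

**The threshold for other updates.** At a given tolerance and a given lower bound on the gap, no other update does better than Theorem 2 by more than a constant factor, in the following sense.

**Theorem 5.** *Let $\beta,\mu>0$, $\Delta,\epsilon\ge0$, $D=\max\{\Delta,\epsilon\}>0$ and $\alpha\le D/\beta$. Take $d=i=2$.*

*(a) Consider any deterministic update that accesses the loss only through its Hessian and always has tolerance $\epsilon$. For each $\gamma\in(0,1)$ there are a loss, a starting point, and times*

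$$
s<t\le s+\left\lceil\frac{800\,\gamma D}{\beta\alpha}\right\rceil
$$

*such that $\langle g_s,v_s\rangle=\gamma\|g_s\|>0$ and $L(\theta_{t+1})>L(\theta_t)$.*

*(b) There is a loss with a critical point $\theta_0$ such that every ride from $\theta_0$ with tolerance $\epsilon$ and $\langle v_t,v_{t+1}\rangle\ge0$ raises the loss in one of its first $800D/(\beta\alpha)$ steps. This includes rides that use the gradient.*

*In both parts (2) holds. Up to the step in question, the eigengap is at least $\Delta$ and $\lambda_i\le-\mu$.*

## 5 Discussion

The distance over which a ridge is guaranteed to descend is set by how quickly it can be forced to turn. For exact eigenvectors the scale is $\Delta/\beta$, and Theorems 1 and 4 identify the optimal constant. At tolerance $\epsilon$ the scale is $\max\{\Delta,\epsilon\}/\beta$.

These guarantees concern windows of a ride. Theorem 5(b) shows that this is unavoidable, since a ridge can lead uphill while its curvature stays negative and its gap stays open. A stopping rule is therefore still needed. We have not determined the best constant in Theorem 2, treated noisy Hessians, or run experiments.

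## Broader Impact

This work is theoretical. It may help in choosing step sizes and tolerances when searching for diverse models. It does not establish that the models found are robust or generalize well.

# Appendix

## A Related Work

The closest result is Theorem 1 of [1]. That paper also expands the gradient along a ride as a sum of past ridges, and argues informally that positive pairwise overlaps give descent from a saddle. Our Lemma 2 is a quantitative form of that expansion. The factor $\gamma^2$ in (1) comes from a square-root perturbation bound for eigenvectors. We use a $\sin2\theta$ bound of the type proved by Davis and Kahan [6]. Lorraine et al. [2] extend RR to games, concentrating on where to branch.

Negative curvature methods such as [3] need no eigengap, because they use the gradient to choose the sign of each step. They may reverse or jump between directions, so they do not follow a ridge. High-index saddle dynamics combines eigenvectors with the gradient to converge to saddles, including degenerate ones [4]. Levitt and Ortner [5] construct cycles for related saddle-search methods, and Theorem 5(b) is an obstruction of a similar kind.

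The gapless adiabatic theorem of [7] assumes a smooth family of spectral projections. Theorem 2 allows the eigenvectors to be discontinuous. Its interpolation step is standard spherical interpolation [8].

Kuczyński [9] showed that $O(M/\epsilon)$ matrix-vector products suffice to find some approximate eigenpair of a fixed symmetric matrix. We also need the new pair to stay spectrally close to the old one, and obtain this with Chebyshev filters of the kind surveyed in [10]. The loss in Theorem 5 is the cubic model of [11].

## B Implementation Details

Let $n=\lceil40M/\epsilon\rceil$, $c_k=\max\{n-|k|,0\}$, and $\Phi=\{2\pi l/(2n+1):0\le l\le2n\}$.

> **Algorithm 2: Refresh$(a,u,\nu)$ from Hessian-vector products**
>
> 1. With $H=\mathcal H(a)$ and $X=H/M$, compute $y_0=u$, $y_1=Xu$, and $y_{k+1}=2Xy_k-y_{k-1}$ for $1\le k<n$. Put $y_{-k}=y_k$.
> 2. For each $\varphi\in\Phi$, form $w_\varphi=\sum_{|k|<n}c_k\cos(k\varphi)\,y_k$.
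> 3. Among the $\varphi$ with $w_\varphi\ne0$, minimize $S_\varphi/\|w_\varphi\|^2$, where
> $$S_\varphi=9\|(H-M\cos\varphi)w_\varphi\|^2+\|(H-\nu)w_\varphi\|^2.$$
> 4. Return $(w_\varphi/\|w_\varphi\|,\ M\cos\varphi)$.

Step 1 uses $n$ Hessian-vector products. No more are needed, because $Xy_k=(y_{k-1}+y_{k+1})/2$ for $|k|<n$.

## C Theoretical Results

### C.1 Rotation of eigenvectors and change in loss

**Lemma 1.** *Suppose $\eta:=\beta\|\theta'-\theta\|<\Delta(\theta)/2$. Then $\lambda_i(\theta')$ is simple, and the angle $\phi\in[0,\pi/2]$ between the lines spanned by $e_i(\theta)$ and $e_i(\theta')$ satisfies*

$$
\phi<\pi/4,\qquad \sin2\phi\le2\eta/\Delta(\theta).
$$

*Proof.* Put $\Delta=\Delta(\theta)$. Simplicity follows from $\Delta(\theta')\ge\Delta-2\eta>0$. Choosing signs, write $e_i(\theta')=\cos\phi\,e_i(\theta)+\sin\phi\,u$ with $u$ a unit vector orthogonal to $e_i(\theta)$. Let $x=|\lambda_i(\theta')-\lambda_i(\theta)|\le\eta$. Then

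$$
\eta^2\ge\|(\mathcal H(\theta)-\lambda_i(\theta'))e_i(\theta')\|^2\ge x^2\cos^2\phi+(\Delta-x)^2\sin^2\phi.
$$

By Cauchy–Schwarz, the right side is at least $\Delta^2\sin^2\phi\cos^2\phi$, which gives the second bound. If $\phi\ge\pi/4$, then since $\Delta-x\ge x$, the right side is at least $(x^2+(\Delta-x)^2)/2\ge\Delta^2/4$. This contradicts $\eta<\Delta/2$. ∎

**Lemma 2.** *Suppose a ride satisfies $\|\mathcal H_kv_k+\mu_kv_k\|\le\epsilon$ for $0\le k\le t$, with real numbers $\mu_k$. Then*

$$
L(\theta_t)-L(\theta_{t+1})\ge\alpha\langle g_0,v_t\rangle+\alpha^2Q_t,
$$

*where*

$$
Q_t=\sum_{k<t}\Big(\mu_k\langle v_k,v_t\rangle-\epsilon-\frac{\beta\alpha}2\Big)+\frac{\mu_t-\epsilon}2-\frac{\beta\alpha}6.
$$

*Proof.* Taylor's formula and (2) give

$$
L(\theta_t)-L(\theta_{t+1})\ge\alpha\langle g_t,v_t\rangle-\frac{\alpha^2}2\langle\mathcal H_tv_t,v_t\rangle-\frac{\beta\alpha^3}6
$$

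and $\|g_{k+1}-g_k+\alpha\mathcal H_kv_k\|\le\beta\alpha^2/2$. The latter implies

$$
\langle g_{k+1}-g_k,v_t\rangle\ge\alpha\big(\mu_k\langle v_k,v_t\rangle-\epsilon-\beta\alpha/2\big).
$$

Sum over $k<t$, substitute into the first inequality, and use $-\langle\mathcal H_tv_t,v_t\rangle\ge\mu_t-\epsilon$. ∎

### C.2 Descent along an exact ridge

*Proof of Theorem 1.* Put $b=\beta\alpha$.

*Overlaps.* Since $\rho\le1/2$, for $0\le k<t\le T-1$ we have

$$
\beta\|\theta_t-\theta_k\|\le(t-k)b<\Delta/2-kb\le\Delta(\theta_k)/2.
$$

Lemma 1 gives $|\langle e_i(\theta_k),e_i(\theta_t)\rangle|>1/\sqrt2$. Unit eigenvectors of $\mathcal H_t$ for other eigenvalues are orthogonal to $e_i(\theta_t)$, so their overlap with $e_i(\theta_{t-1})$ is below $1/\sqrt2$. Inductively, RR selects $v_t=\pm e_i(\theta_t)$, with $\angle(v_{t-1},v_t)<\pi/4$.

If $\angle(v_k,v_{t-1})<\pi/4$, then $\angle(v_k,v_t)<\pi/2$, so $\langle v_k,v_t\rangle$ is positive. A second induction on $t$ therefore gives

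$$
\langle v_k,v_t\rangle>1/\sqrt2\qquad(0\le k<t\le T-1). \tag{5}
$$

*The gradient term.* Let $\psi=\arcsin\gamma$, $\tau_t=t/(T-1)$ and $\phi_t=\angle(v_0,v_t)$. Lemma 1 and (3) give $\sin2\phi_t\le2\rho(\gamma)\tau_t$. Since $\frac12\arcsin(2\rho(\gamma))=\min\{\psi,\pi/4\}$ and $\arcsin$ is convex on $[0,1]$, we get $\phi_t\le\tau_t\psi$.

If $g_0\ne0$, then $\angle(g_0,v_0)\le\pi/2-\psi$, and concavity of the sine yields

$$
\langle g_0,v_t\rangle\ge\|g_0\|\sin((1-\tau_t)\psi)\ge(1-\tau_t)\gamma\|g_0\|. \tag{6}
$$

This also holds if $g_0=0$.

*The curvature term.* Apply Lemma 2 with $\epsilon=0$ and $\mu_k=-\lambda_i(\theta_k)\ge\mu-kb>0$. Since $b<\mu$, we have $Q_0\ge\mu/3$. For $1\le t\le T-1$, (5) and $tb<\mu$ give

$$
Q_t\ge\frac t{\sqrt2}\Big(\mu-\frac{(t-1)b}2\Big)-\frac{tb}2-\frac b6
\ge\mu\Big(\frac{t+1}{2\sqrt2}-\frac23\Big)>\frac{\mu(t-1)}3.
$$

Together with (6), this shows that every step strictly lowers the loss. To sum the decreases, use $\sum_{t<T}(1-\tau_t)=T/2$ and

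$$
\sum_{t<T}Q_t\ge\frac{\mu(T^2-3T+4)}6\ge\frac{\mu T^2}{14}.
$$

The last inequality holds because $4T^2-21T+28$ has negative discriminant.

*Separation.* Mark the second ride with primes, so that $v_0'\perp v_0$. Then

$$
\langle v_t,v_0-v_0'\rangle\ge\cos\phi_t-\sin\phi_t=\sqrt{1-\sin2\phi_t}\ge1-\tau_t,
$$

and likewise with the rides exchanged. Summing gives $\langle\theta_T'-\theta_T,v_0-v_0'\rangle\ge T\alpha$. Finally, $\|v_0-v_0'\|=\sqrt2$. ∎

### C.3 Descent without an eigengap

Put $\delta=\beta m\alpha=\epsilon/5$ and $\phi_j=\angle(u_{j-1},u_j)\le\pi/2$. For either version of Refresh and every $t$ in block $j$, Algorithm 1 gives

$$
\beta\|a_j-a_{j-1}\|\le\delta,\qquad
\beta\|\theta_t-a_j\|\le\delta,\qquad
\angle(v_{t-1},v_t)=\phi_j/m. \tag{7}
$$

Because $\langle u_{j-1},u_j\rangle\ge0$, we can also write

$$
v_t=pu_{j-1}+qu_j,\qquad p,q\ge0,\qquad p^2+q^2\le1. \tag{8}
$$

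*Proof of Theorem 2.* The matrix $A(\theta)=\mathcal H(\theta)-\lambda_i(\theta)I$ is $2\beta$-Lipschitz, whatever the multiplicities. Since $A(a_{j-1})u_{j-1}=0$, (7) gives

$$
\|A(a_j)u_{j-1}\|\le2\delta. \tag{9}
$$

As $A(a_j)u_j=0$, (7)–(9) imply $\|A(\theta_t)v_t\|\le4\delta\le\epsilon$. At $t=0$ the residual is zero.

The left side of (9) is at least $\Delta(a_j)\sin\phi_j$. Using $\phi_j\le\frac\pi2\sin\phi_j$, we obtain

$$
\angle(v_{t-1},v_t)\le\frac{\pi\beta\alpha}{\max\{2\delta,\Delta(a_j)\}}.
$$

Suppose $0\le(t-s)\beta\alpha\le D_s/9$. If $D_s=\epsilon$, the denominator is at least $2D_s/5$. Otherwise $D_s=\Delta(\theta_s)>5\delta$, and

$$
\Delta(a_j)\ge D_s-2D_s/9-2\delta\ge17D_s/45.
$$

Since $45\pi/17<9$, in both cases $\angle(v_{t-1},v_t)\le9\beta\alpha/D_s$. Taking $s=t$ completes (a).

For (b) and (c), shift time so that $s=0$. Write $\mu=\mu_0$ and $\omega=9\beta/D_0$. In both parts $\omega(T-1)\alpha\le1$, and throughout the window $0\le t\le T-1$ we have

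$$
\|\mathcal H_tv_t+\mu_tv_t\|\le\epsilon\le\frac\mu9,\qquad
\mu_t\ge\frac{3\mu}4,\qquad
\angle(v_{t-1},v_t)\le\omega\alpha\ \ (t\ge1). \tag{10}
$$

The middle bound follows from (4) and Weyl's inequality. The rest of the proof uses only (10) and $\beta\alpha\le\epsilon/5$.

Any two directions in the window have inner product at least $\cos1>1/2$. Each summand of $Q_t$ is thus at least $3\mu/8-11\epsilon/10\ge\mu/4$. The remaining terms of $Q_t$ total at least $3\mu/8-\epsilon/2-\epsilon/30\ge\mu/4$. Since $\|v_t-v_0\|\le\omega t\alpha$, Lemma 2 gives

$$
L(\theta_t)-L(\theta_{t+1})\ge\alpha(\gamma-\omega t\alpha)\|g_0\|+\frac{\mu\alpha^2(t+1)}4. \tag{11}
$$

In (b), $\omega t\alpha\le\gamma t/(T-1)$. So (11) is positive, and its sum over $t<T$ is at least $\gamma T\alpha\|g_0\|/2+\mu(T\alpha)^2/8$.

In (c), $\omega\|g_0\|\le\mu/8$. So (11) is at least $\alpha\gamma\|g_0\|+\mu\alpha^2(t+1)/8>0$, and summing proves the claim. ∎

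### C.4 Refreshing the ridge with Hessian-vector products

**Lemma 3.** *If $\|H\|\le M$, $\|u\|=1$ and $\|(H-\nu)u\|\le2\delta$, then Algorithm 2 returns a pair $(u',\nu')$ with*

$$
\|(H-\nu')u'\|\le\delta,\qquad\|(H-\nu)u'\|\le3\delta.
$$

*In particular, $|\nu'-\nu|\le4\delta$.*

*Proof.* Let $\mathbb E$ denote the average over $\varphi\in\Phi$. The functions $e^{\mathrm ik\varphi}$, $|k|\le n$, are orthonormal for this average. We have $y_k=C_{|k|}(X)u$, where $C_k(\cos\vartheta)=\cos k\vartheta$ is the Chebyshev polynomial. Hence $\|y_k\|\le1$.

By symmetry in $k$, $w_\varphi=\sum_kc_ke^{\mathrm ik\varphi}y_k$. The recurrence gives

$$
(X-\cos\varphi)w_\varphi
=\frac{e^{-\mathrm i\varphi}}2\sum_{|k|\le n}(c_{k-1}-c_k)e^{\mathrm ik\varphi}y_k
+\frac{e^{\mathrm i\varphi}}2\sum_{|k|\le n}(c_{k+1}-c_k)e^{\mathrm ik\varphi}y_k.
$$

In each sum, $2n$ of the differences equal $\pm1$ and the other is zero. Therefore

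$$
\mathbb E\|(H-M\cos\varphi)w_\varphi\|^2\le2nM^2. \tag{12}
$$

Next let $F(z)=\sum_kc_ke^{\mathrm ikz}=\big|\sum_{k=0}^{n-1}e^{\mathrm ikz}\big|^2\ge0$. Then $w_\varphi=P_\varphi(X)u$, where

$$
P_\varphi(\cos\vartheta)=\tfrac12\big(F(\vartheta-\varphi)+F(\vartheta+\varphi)\big).
$$

For every $\vartheta$ we have $\mathbb EF(\vartheta\pm\varphi)^2=Z$, with $Z=\sum_kc_k^2=(2n^3+n)/3$. As $F\ge0$, it follows that $Z/2\le\mathbb EP_\varphi(x)^2\le Z$ for all $x\in[-1,1]$. Expanding in an eigenbasis of $H$ gives

$$
W:=\mathbb E\|w_\varphi\|^2\ge Z/2\ge n^3/3,
\qquad
\mathbb E\|(H-\nu)w_\varphi\|^2\le4\delta^2Z\le8\delta^2W.
$$

With (12) and $n\ge8M/\delta$, this yields

$$
\mathbb ES_\varphi\le(54M^2/n^2+8\delta^2)W\le9\delta^2W.
$$

So some $w_\varphi\ne0$ satisfies $S_\varphi\le9\delta^2\|w_\varphi\|^2$. The minimizer does too, which gives both bounds. ∎

*Proof of Theorem 3.* We show by induction that $\|(\mathcal H(a_j)-\nu_j)u_j\|\le\delta$. This is assumed for $j=0$. If it holds for $j-1$, then (7) gives $\|(\mathcal H(a_j)-\nu_{j-1})u_{j-1}\|\le2\delta$. Lemma 3 completes the step and gives $|\nu_j-\nu_{j-1}|\le4\delta\le\epsilon$.

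For $t$ in block $j$, (7), (8) and Lemma 3 imply

$$
\|(\mathcal H_t-\nu_{j-1})v_t\|\le(1+2p+3q)\delta\le(1+\sqrt{13})\delta<\epsilon.
$$

Each turn is at most $\pi/(2m)\le9\beta\alpha/\epsilon$. This proves (a).

In (b) and (c), $T-1\le\epsilon/(9\beta\alpha)<m$. So $\mu_t$ changes at most once in the window, by at most $\epsilon<\mu_s/4$. Thus (10) holds, and the rest of the proof of Theorem 2 applies. ∎

### C.5 Losses on which descent fails

Adding a linear function to the loss changes the gradient and leaves the Hessian fixed. This lets us convert any sufficiently large turn into an increase of the loss.

**Lemma 4.** *Consider a ride that, given $\theta_0$ and $v_0$, depends on the loss only through its Hessian. Let $\gamma\in(0,1)$ and $s<t$, and suppose $\phi:=\angle(v_s,v_t)>\psi:=\arcsin\gamma$. After adding a suitable linear function to $L$,*

$$
\langle g_s,v_s\rangle=\gamma\|g_s\|>0\qquad\text{and}\qquad L(\theta_{t+1})>L(\theta_t).
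$$

*If $t=s+1$, we can also ensure $L(\theta_{s+2})>L(\theta_s)-\gamma\alpha\|g_s\|$.*

*Proof.* Write $v_t=\cos\phi\,v_s+\sin\phi\,w$ with $w$ a unit vector orthogonal to $v_s$. Choose the linear function so that $g_s=G(\sin\psi\,v_s-\cos\psi\,w)$, with $G>0$. The ride does not depend on $G$, so as $G\to\infty$,

$$
L(\theta_{t+1})-L(\theta_t)=\alpha G\sin(\phi-\psi)+O(1).
$$

For $t=s+1$, the quantity $L(\theta_{s+2})-L(\theta_s)+\gamma\alpha G$ has the same expansion. Since $0<\phi-\psi<\pi$, both are positive for large $G$. ∎

To verify (2) below we use Banach's theorem [12]: the operator norm of a symmetric trilinear form $K$ on Euclidean space equals $\max_{\|h\|=1}|K(h,h,h)|$.

*Proof of Theorem 4.* Take $i=1$, $\theta_0=0$ and $v_0=(-1,0,\dots,0)$, so that $\theta_1=(\alpha,0,\dots,0)$. By Lemma 4 it suffices to arrange $\angle(v_0,v_1)>\psi=\arcsin\gamma$.

*Case $\gamma<1/\sqrt2$.* Here $\beta\alpha>\frac\Delta2\sin2\psi$. Choose $\phi\in(\psi,\pi/4)$ with $b:=\Delta\sin(2\phi)/(2\alpha)\le\beta$. Put $\chi=2\phi+\pi/2$ and

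$$
L(x,y)=-\frac\mu2x^2-\frac{\mu+\Delta}2y^2+\frac b6\operatorname{Re}\big(e^{-\mathrm i\chi}(x+\mathrm iy)^3\big).
$$

Its third derivative along a unit vector has modulus at most $b$, so (2) holds. With $R(z)=\begin{pmatrix}\cos z&\sin z\\ \sin z&-\cos z\end{pmatrix}$,

$$
\mathcal H_1+\Big(\mu+\frac\Delta2\Big)I
=\frac\Delta2\big(R(0)+\sin(2\phi)R(\chi)\big)
=\frac\Delta2\cos(2\phi)R(2\phi).
$$

Since $\phi<\pi/4$, RR selects $v_1=-(\cos\phi,\sin\phi)$, which makes angle $\phi>\psi$ with $v_0$.

*Case $\gamma\ge1/\sqrt2$.* Now $b:=\Delta/(2\alpha)<\beta$. Take $d>1/(1-\gamma^2)$. Let $B$ be a symmetric matrix with distinct eigenvalues whose eigenvectors are the columns of an orthogonal matrix with first row $(d^{-1/2},\dots,d^{-1/2})$. Let $\zeta$ be smooth, compactly supported and zero near the origin, with $\nabla^2\zeta(\theta_1)=B$. On $\mathbb R\times\mathbb R^{d-1}$, set

$$
L(x,y)=-\frac\mu2x^2-\frac{\mu+\Delta}2\|y\|^2-\frac b6(x^3-3x\|y\|^2)+\eta\,\zeta(x,y).
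$$

On the unit sphere, $|x^3-3x\|y\|^2|=|4x^3-3x|\le1$, so (2) holds for small $\eta>0$. We have $\mathcal H_1=-(\mu+\Delta/2)I+\eta B$. Hence $\langle v_0,v_1\rangle=d^{-1/2}<\cos\psi$. ∎

*Proof of Theorem 5.* Rescale the parameters and the loss so that $\beta=D=1$. Then $\alpha,\epsilon,\Delta\le1$. On $\mathbb R^2$, take

$$
L(\theta)=\tfrac16\|\theta\|^3-\tfrac\kappa2\|\theta\|^2+\langle c,\theta\rangle,
\qquad\kappa\ge\mu+60,\qquad\|\theta_0\|=100.
$$

Write $r=\|\theta\|$. For $r>0$, the third derivative along a unit vector $h$ is $(3z-z^3)/2\in[-1,1]$, where $z=\langle\theta,h\rangle/r$. The Hessian is continuous at $0$, so (2) holds. Explicitly,

$$
\mathcal H(\theta)=\Big(\frac r2-\kappa\Big)I+\frac{\theta\theta^\top}{2r},
\qquad\lambda_2=\frac r2-\kappa,\qquad\Delta(\theta)=\frac r2.
$$

Tolerance $\epsilon$ therefore forces $|\langle\theta_t,v_t\rangle|\le2$. It follows that $-4\alpha\le r_{t+1}^2-r_t^2\le5\alpha$, and so

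$$
82\le r_t\le119\qquad\text{for }t\le N:=\lfloor800/\alpha\rfloor. \tag{13}
$$

At these iterates the gap is at least $41\ge\Delta$, and $\lambda_2\le-\mu$.

*(a)* Put $n=\lceil800\gamma/\alpha\rceil$, $k=\lfloor1/\gamma\rfloor$, $N'=\lfloor400/\alpha\rfloor$ and $\psi=\arcsin\gamma$. Since $k\ge1/(2\gamma)$ and $\psi\le\pi\gamma/2$, we have $kn\ge N'$ and $k\psi\le\pi/2$.

Suppose $\angle(v_s,v_t)\le\psi$ whenever $0\le s<t\le N'$ and $t-s\le n$. By the triangle inequality, all pairwise angles among $v_0,\dots,v_{N'}$ are at most $\pi/2$. These planar vectors then lie in a quarter circle. Projecting onto its bisector gives

$$
\|\theta_{N'}-\theta_0\|\ge N'\alpha/\sqrt2\ge399/\sqrt2>219,
$$

which contradicts (13). So some such pair has angle greater than $\psi$, and Lemma 4 proves (a).

*(b)* Choose $c$ so that $g_0=0$, and let $\sigma_t=\det(\theta_t,-v_t)=\det(\theta_{t+1},-v_t)$. For $t\le N$ we have $|\sigma_t|\ge\sqrt{r_t^2-4}\ge0.99\,r_t$. For $t<N$,

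$$
0\le r_{t+1}^2\langle v_t,v_{t+1}\rangle
=\langle\theta_{t+1},v_t\rangle\langle\theta_{t+1},v_{t+1}\rangle+\sigma_t\sigma_{t+1}
\le6+\sigma_t\sigma_{t+1}.
$$

As $|\sigma_t\sigma_{t+1}|>6$, all the $\sigma_t$ have the same sign. Since $\det(\theta_t,\theta_{t+1})=\alpha\sigma_t$, each step advances the polar angle in the same direction, by at least

$$
\frac{\alpha|\sigma_t|}{r_tr_{t+1}}\ge\frac{0.99\,\alpha}{119}.
$$

Over $N$ steps the total is at least $0.99\cdot799/119>2\pi$.

The polygonal path thus crosses the ray opposite to $\theta_0$, and later the ray through $\theta_0$. Its points have norm in $[81,119]$, and its steps have length at most $1$. So there are $s<t\le N$ with $\|\theta_s-\theta_0\|\ge180$ and $\|\theta_t-\theta_0\|\le20$. Finally,

$$
L(\theta)=L(\theta_0)-\tfrac\kappa2\|\theta-\theta_0\|^2+E(\theta),
$$

where $E$ does not depend on $\kappa$ and is bounded on $\|\theta\|\le119$. For $\kappa$ large enough, independently of the ride, $L(\theta_t)>L(\theta_s)$. One of the steps between $s$ and $t$ therefore raises the loss. ∎
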